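# Fundamental Limits of PhaseMax for Phase Retrieval: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhifallah and Lu used the replica method to predict the exact asymptotic error of PhaseMax, a linear program for phase retrieval, together with its phase transition. The known proof of their prediction rests on the convex Gaussian min-max theorem. We give a short proof that uses neither a comparison inequality nor concentration of measure. Its main step is an exact identity for a square Gaussian linear system. Summing this identity over the possible optimal vertices reduces the problem to the weak law of large numbers. The argument covers every oversampling ratio above one, gives convergence of all moments of the error, and shows that recovery above the threshold is exact.

## I. Introduction

Suppose that a signal $\xi\in\mathbb R^n$ is observed only through the magnitudes
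$$
y_i=|a_i^T\xi|,\qquad 1\le i\le m, \tag{1}
$$
where the vectors $a_i$ are known. Starting from a guess $x_{\rm init}$, the PhaseMax method of Bahmani and Romberg [1] and Goldstein and Studer [2] returns
$$
\hat x=\arg\max_x\ x_{\rm init}^Tx\quad\text{s.t.}\quad |a_i^Tx|\le y_i,\quad 1\le i\le m. \tag{2}
$$
Its accuracy is measured by the normalized mean squared error $\mathrm{NMSE}_n=\min_\pm\|\hat x\pm\xi\|^2/\|\xi\|^2$.

Let the $a_i$ be Gaussian, let $m/n\to\alpha$, and let $\rho$ be the cosine of the angle between $x_{\rm init}$ and $\xi$. Sufficient conditions for recovery were given in [1], [2]. Dhifallah and Lu [3] then predicted, by a replica calculation, that
$$
\mathrm{NMSE}_n\longrightarrow
\begin{cases}
0,&\text{if }\ \dfrac{\pi/\alpha}{\tan(\pi/\alpha)}>1-\rho^2,\\[2mm]
s(\rho,\alpha),&\text{otherwise,}
\end{cases} \tag{3}
$$
where $s(\rho,\alpha)$ comes from a scalar fixed point equation, recalled in (8) below.

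Dhifallah, Thrampoulidis and Lu [4], [5] proved (3), in probability, for $\alpha>2$. They use the convex Gaussian min-max theorem [6], which is built on Gordon's comparison inequality [7]. In that approach one confines the primal and dual variables to compact sets, reduces an auxiliary random program to two variables, proves that this program converges, and transfers the conclusion back to the optimizer. The same method has been applied to complex PhaseMax [8] and to the values of general Gaussian linear programs [9].

In this paper we prove (3) directly from two facts.

1. Once the overlap $\xi^Tx$ is fixed, (2) has rotation-invariant constraints. Its value can then be found by adding up the probabilities that the various vertices are optimal. One Gaussian integral (Lemma 1) turns this sum into a statement about averages of independent scalars.
2. Unless $\hat x=\pm\xi$, exactly $n$ of the $m$ constraints are tight at $\hat x$. By exchangeability, a fresh constraint is then violated with probability close to $n/m$.

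The first fact determines the overlap of $\hat x$ with $\xi$, and the second determines its norm. Besides (3), we obtain the range $1<\alpha\le2$, convergence in every $L^p$, and the equality $\hat x=\xi$ above the threshold.

Several ingredients have earlier sources. Summing over vertices is classical for rotation-invariant linear programs; see Borgwardt [10]. The second fact is a form of Efron's identity [11] and of the beta law of Campi and Garatti [12], and we reprove what we need. The scalar maximization reached in Section II-D is the one found in [4], [5]. Zhang and Li [13] recently computed the law of a Gaussian matrix given an optimal primal-dual pair, as a preparation for Gaussian comparison. To our knowledge, Lemma 1 and its use in place of Gaussian comparison are new.

Section II states the theorem and derives it from two propositions, one for each fact above. Section III evaluates the formulas, and Section IV concludes. The appendix proves both propositions in full.

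## II. Main Results

### A. Technical Assumptions

We work under the following assumptions.

- **(A.1)** The $a_i$ are independent $\mathcal N(0,I_n)$ vectors, independent of $\xi$ and $x_{\rm init}$.
- **(A.2)** $m/n\to\alpha\in(1,\infty)$ as $n\to\infty$.
- **(A.3)** $\|\xi\|=\|x_{\rm init}\|=1$.
- **(A.4)** $x_{\rm init}^T\xi=\rho\in(0,1]$ is fixed, with $\rho<1$ if $\alpha\le2$.

By scaling, (A.3) costs nothing. The restriction $\alpha>1$ is needed because (2) is unbounded when $m<n$, and (3) is undefined at $\alpha=1$.

Almost surely, any $n$ of the vectors $a_1,\dots,a_m,x_{\rm init}$ are linearly independent. For $m\ge n$ the feasible set is therefore a bounded polytope with no edge orthogonal to $x_{\rm init}$. Hence $\hat x$ is unique and is a vertex. We call a constraint *tight* if it holds with equality and *slack* if it holds strictly. Limits of random variables are in probability unless stated otherwise.

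### B. The Asymptotic Error

Put $\gamma=\pi/\alpha$ and $\bar\rho=\sqrt{1-\rho^2}$. For $0\le w\le1$, define
$$
\vartheta(w)=\frac{\sin\gamma w}{\sin\gamma},\qquad
r(w)=\frac{\cos\gamma w-\cos\gamma}{\sin\gamma},\qquad
u(w)=\vartheta(w)-w, \tag{4}
$$
$$
D_\rho(w)=\rho^2\Big(\frac{2r(w)}{\gamma}+w^2-1\Big)-u(w)^2. \tag{5}
$$
Since $r(0)=\tan(\gamma/2)>\gamma/2$, we have $D_\rho(0)>0=D_\rho(1)$. Let $w^*$ be the smallest zero of $D_\rho$, and set
$$
\vartheta^*=\vartheta(w^*),\qquad r^*=r(w^*),\qquad q^*=(\vartheta^*)^2+(r^*)^2 .
$$

**Theorem 1.** *Under (A.1)–(A.4),*
$$
\xi^T\hat x\to\vartheta^*,\qquad \|\hat x\|^2\to q^*,\qquad \mathrm{NMSE}_n\to q^*-2\vartheta^*+1, \tag{6}
$$
*in probability and in $L^p$ for every $p<\infty$. The last limit is positive if and only if $\gamma\cot\gamma<1-\rho^2$. If $\gamma\cot\gamma>1-\rho^2$, then $\mathbb P(\hat x=\xi)\to1$.*

We first check the claim about positivity and match (6) with the formula of [3].

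*The threshold.* From $r'=-\gamma\vartheta$ we get
$$
D_\rho'=-2u\,(\rho^2+u').
$$
The function $u$ is strictly concave and vanishes at $0$ and $1$. Hence $u>0$ on $(0,1)$, and $\rho^2+u'$ decreases strictly from a positive value to $\rho^2-1+\gamma\cot\gamma$. If this last number is nonnegative, then $D_\rho$ decreases throughout and $w^*=1$. Otherwise $D_\rho$ falls below zero and climbs back to $D_\rho(1)=0$, so $w^*<1$. In both cases,
$$
D_\rho>0\ \text{ and }\ \rho^2+u'>0\ \text{ on }(0,w^*),\qquad D_\rho<0\ \text{ on }(w^*,1). \tag{7}
$$
The last limit in (6) equals $(1-\vartheta^*)^2+(r^*)^2$, which vanishes exactly when $w^*=1$.

*The replica fixed point.* In [3], $s(\rho,\alpha)=q-2\vartheta+1$, where $q$ is the stable solution of
$$
q=h(q):=1+\frac{\gamma}{2c}\big[w^2-\rho^{-2}(\vartheta-w)^2-1\big], \tag{8}
$$
with
$$
c=\frac{\tan\gamma}{2},\qquad \vartheta=\sqrt{q-c^2(1-q)^2},\qquad w=1-\frac2\gamma\arctan\frac{|c(1-q)|}{1+\vartheta}.
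$$
The last numerator is printed in [3] as $c|1-q|$. This is the same for $\alpha>2$, while $\alpha<2$ requires the form above. At $\alpha=2$ equation (8) is undefined, but (6) still applies.

The bracket in (8) is never positive, because $w\le1$ and $\vartheta\ge0$. So when $c(1-q)<0$, the difference $h(q)-q$ has the sign of $1-q$. The other admissible values of $q$ are
$$
q=1-r(w)/c=\vartheta(w)^2+r(w)^2,\qquad 0\le w\le1 .
$$
For these, the quantities $\vartheta$ and $w$ in (8) are those of (4), and
$$
h(q)-q=\frac{\gamma D_\rho(w)}{2c\rho^2},\qquad \frac{dq}{dw}=\frac{\gamma\vartheta(w)}{c}.
$$
By (7), the only fixed points are $1$ and $q^*$, and elsewhere $h(q)-q$ has the sign of $q^*-q$. Thus $q^*$ is the stable solution, in the sense that $h(q)-q$ points toward it, and Theorem 1 contains (3). On the phase boundary itself the limit is zero.

### C. Slices of the Feasible Set

Let $d=n-1$ and write $x=(\vartheta,z)\in\mathbb R\times\mathbb R^d$. By rotation invariance we may take $\xi=(1,0)$ and $x_{\rm init}=(\rho,\bar\rho e_1)$. Changing the sign of $a_i$ does not affect (2). We may therefore take $a_i=(y_i,b_i)$, with $y_i$ half-normal and $b_i\sim\mathcal N(0,I_d)$ independent of $y_i$. The constraints become
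$$
b_i^Tz\in J_i,\qquad J_i=[-(1+\vartheta)y_i,\ (1-\vartheta)y_i].
$$
For fixed $\vartheta$ they define a *slice* of the feasible set, on which it remains to compute
$$
\tau_n=\sup\{z_1:\ b_i^Tz\in J_i,\ 1\le i\le m\}. \tag{9}
$$
We also use (9) with the half-lines $J_i=(-\infty,y_i]$, which describe the feasible set near $\xi$ after rescaling.

Let $J$ be distributed as $J_1$, and let $G\sim\mathcal N(0,1)$ be independent of it. For $r>0$, let $Y$ be the point of $J$ nearest to $rG$, and put
$$
V(r)=\mathbb P(rG\notin J),\qquad A(r)=\mathbb E[Y(rG-Y)].
$$

**Proposition 1.** *Consider either the half-lines or a slice with $\vartheta>0$, $\vartheta\ne1$. Suppose that $V(r_0)=1/\alpha$, $V'(r_0)>0$ and $A(r_0)>0$, and that $A<0$ at any other root of $V=1/\alpha$. Then $\tau_n\to\sqrt{\alpha A(r_0)}$.*

For a point $x=(\vartheta,z)$, write $V(x)$ for the probability that a fresh constraint is not slack at $x$. If $z\neq0$, this equals $V(\|z\|)$ for the slice at $\vartheta$.

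**Proposition 2.** *Let $x$ be either $\hat x$ or the point of least norm in a fixed slice. Let $\mathcal E$ be the event that $x$ exists and $x\ne\pm\xi$. For every integer $j\ge1$ and every $\varepsilon>0$,*
$$
\limsup_{n\to\infty}\mathbb E\big[(1-V(x))^{-j};\,\mathcal E\big]\le(1-1/\alpha)^{-j},
\qquad \mathbb P\big(\mathcal E,\ V(x)>1/\alpha+\varepsilon\big)\to0. \tag{10}
$$
*Moreover, if $\mathbb P(\hat x=\pm\xi)\to0$, then $V(\hat x)\to1/\alpha$.*

To apply these results we evaluate $V$ and $A$. Let $y$ be half-normal, let $k\in\mathbb R$, and put $\phi=\operatorname{arccot}(k/r)\in(0,\pi)$. Then
$$
\mathbb P(rG>ky)=\frac\phi\pi,\qquad \mathbb E[y\,(rG-ky)_+]=\frac{r-k\phi}{\pi}.
$$
The first formula measures a planar sector, and the second follows by integrating by parts in $y$. For the half-lines we obtain
$$
\pi V=\arctan r,\qquad \pi A=r-\arctan r. \tag{11}
$$
For a slice, put $\phi_\pm=\operatorname{arccot}\big((1\mp\vartheta)/r\big)$. These are the base angles of the triangle with base vertices $(\pm1,0)$ and apex $(\vartheta,r)$. We obtain
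$$
\pi V=\phi_++\phi_-,\qquad \pi A=2r-(1-\vartheta)^2\phi_+-(1+\vartheta)^2\phi_-, \tag{12}
$$
and differentiation in $r$ gives
$$
\operatorname{sign}V'(r)=\operatorname{sign}(r^2+1-\vartheta^2). \tag{13}
$$

In the quadrant $\vartheta,r>0$, the level set $V=1/\alpha$ is therefore the circular arc $\phi_\pm=\gamma(1\pm w)/2$, $0<w<1$. Solving the triangle shows that its points are $(\vartheta(w),r(w))$. On this arc, direct substitution gives
$$
\alpha A=D_1(w),\qquad r^2+1-\vartheta^2=2r\,\vartheta'(w)/\gamma .
$$

Let $w_0$ be the smallest zero of $D_1$. By (7) with $\rho=1$, both $D_1$ and $\vartheta'=1+u'$ are positive on $(0,w_0)$. Fix $w$ in this interval. Any second point of the arc with abscissa $\vartheta(w)$ has its parameter in $(w_0,1)$, where $D_1<0$. So Proposition 1 applies, and the value of the slice at $\vartheta(w)$ satisfies
$$
\tau_n(\vartheta(w))\to\sqrt{D_1(w)}\qquad\text{for }0<w<w_0,\ \ \vartheta(w)\ne1. \tag{14}
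$$

### D. Proof of Theorem 1

Write $\hat x=(\hat\vartheta,\hat z)$ and $\hat r=\|\hat z\|$.

*Moments.* By (12), $\pi(1-V(x))$ is the angle under which the segment $[-\xi,\xi]$ is seen from $x$. For $\|x\|>1$ this angle is at most $2\arcsin(1/\|x\|)\le\pi/\|x\|$. Hence $\|x\|\le(1-V(x))^{-1}$ for all $x$, and (10) bounds every moment of $\|\hat x\|$ for large $n$. For (6), it therefore suffices to prove that $(\hat\vartheta,\hat r)\to(\vartheta^*,r^*)$ in probability.

*Above the threshold.* Let $\gamma\cot\gamma>1-\rho^2$, which forces $\gamma<\pi/2$. Let $\tau^\pm$ be the supremum of $\pm z_1$ subject to $b_i^Tz\le y_i$ for all $i$. By (11), Proposition 1 with $r_0=\tan\gamma$, and symmetry,
$$
\tau^\pm\to\sqrt{\gamma^{-1}\tan\gamma-1}.
$$
The threshold condition says exactly that $\bar\rho$ times this limit is less than $\rho$.

By linear programming duality, with probability tending to one there are $\lambda_i^\pm\ge0$ with $\sum_i\lambda_i^\pm b_i=\pm e_1$ and $\sum_i\lambda_i^\pm y_i=\tau^\pm$. Every feasible $(\vartheta,z)$ satisfies $b_i^Tz\le(1-\vartheta)y_i$, and hence $\pm z_1\le(1-\vartheta)\tau^\pm$. Adding these two inequalities gives $\vartheta\le1$. Therefore, with probability tending to one, every feasible point has
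$$
\rho\vartheta+\bar\rho z_1\le\rho-(1-\vartheta)(\rho-\bar\rho\tau^+)\le\rho .
$$
On this event $\xi$ is optimal, so $\hat x=\xi$.

*The overlap.* From now on let $\gamma\cot\gamma\le1-\rho^2$. By (A.4), $\rho<1$. Since $D_\rho=\rho^2D_1-\bar\rho^2u^2$, we have $w^*\le w_0$, and the inequality is strict if $w^*<1$.

The overlap $\hat\vartheta$ maximizes the concave function $L_n(\vartheta)=\rho\vartheta+\bar\rho\tau_n(\vartheta)$. At the points in (14), $L_n(\vartheta(w))$ converges to
$$
L(w)=\rho\vartheta(w)+\bar\rho\sqrt{D_1(w)},\qquad\text{where}\qquad L'=\vartheta'\Big(\rho-\frac{\bar\rho u}{\sqrt{D_1}}\Big).
$$
Thus $L'$ has the sign of $D_\rho$ on $(0,w_0)$. Take two such points $w_1<w_2<w^*$. With probability tending to one, $L_n(\vartheta(w_1))<L_n(\vartheta(w_2))$, and concavity forces $\hat\vartheta>\vartheta(w_1)$. Hence $\hat\vartheta\ge\vartheta^*-o_{\mathbb P}(1)$. If $w^*<1$, two points just to the right of $w^*$ give the reverse bound.

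*At the threshold.* Here $w^*=1$ and $\alpha>2$. By (10), with probability tending to one either $\hat x=\pm\xi$ or $V(\hat x)<1/2$. In the second case $[-\xi,\xi]$ is seen from $\hat x$ under an angle greater than $\pi/2$. So $\|\hat x\|\le1$ in both cases. Together with $\hat\vartheta\ge1-o_{\mathbb P}(1)$, this gives $(\hat\vartheta,\hat r)\to(1,0)$.

*Below the threshold.* Here $\hat\vartheta\to\vartheta^*$. By (14), the optimal value $\rho\hat\vartheta+\bar\rho\hat z_1$ is at least $L(w^*)-o_{\mathbb P}(1)$. Therefore
$$
\hat r\ge\hat z_1\ge\sqrt{D_1(w^*)}-o_{\mathbb P}(1),\qquad\text{with }D_1(w^*)>0. \tag{15}
$$
In particular $\mathbb P(\hat x=\pm\xi)\to0$, and Proposition 2 gives $V(\hat x)\to1/\alpha$. Since $\hat r$ stays away from $0$ and $\infty$ in probability, it approaches the set of roots of $V=1/\alpha$ for the slice at $\vartheta^*$.

If $\vartheta^*\le1$, which always holds for $\alpha\ge2$, then (13) shows that $r^*$ is the only root. If $\vartheta^*>1$, there is one more root, and Appendix D excludes it. Thus $\hat r\to r^*$. ∎

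## III. Numerical Results

Below the threshold, the error curve has a closed parametric form. By (5) and the law of sines, for $0<w<w_0$,
$$
\rho=\frac{\vartheta(w)-w}{\sqrt{2r(w)/\gamma+w^2-1}},\qquad
s(\rho,\alpha)=\frac{4\sin^2\big(\gamma(1-w)/2\big)}{\sin^2\gamma}.
$$
The table evaluates these formulas at $w=1/2$.

| $\alpha$ | $\rho$ | $\vartheta^*$ | limiting NMSE |
|---|---|---|---|
| 3 | 0.323 | 0.577 | 0.357 |
| 2 | 0.534 | 0.707 | 0.586 |
| 1.5 | 0.842 | 1.000 | 1.333 |

The critical cosine $\sqrt{1-\gamma\cot\gamma}$ equals $0.769$ at $\alpha=2.5$ and $0.533$ at $\alpha=3.5$, as reported in [3]. For simulations we refer to [3]–[5].

## IV. Conclusion

The replica prediction for PhaseMax follows from an exact count of optimal vertices and the law of large numbers. The proof also explains the two equations of [3]. The relation between $\vartheta$ and $q$ says that a fresh constraint is violated with probability $1/\alpha$. The fixed point equation says that the objective is stationary from one slice to the next.

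## Appendix: Technical Details

### A. A Square Gaussian System

For $\mu>0$, put
$$
\psi_\mu(\kappa)=\sqrt{2/\pi}\;e^{-(\kappa-\mu/\kappa)^2/2},\qquad\kappa>0 .
$$
For even $f\ge0$, the substitution $\kappa\mapsto\mu/\kappa$ gives the Cauchy–Schlömilch formula [14]:
$$
\int_0^\infty f\Big(\kappa-\frac\mu\kappa\Big)d\kappa
=\frac12\int_0^\infty f\Big(\kappa-\frac\mu\kappa\Big)\Big(1+\frac\mu{\kappa^2}\Big)d\kappa
=\int_0^\infty f(x)\,dx .
$$
So $\psi_\mu$ is a probability density, under which $|\kappa-\mu/\kappa|$ is half-normal. Since $|\kappa-\sqrt\mu|\le|\kappa-\mu/\kappa|$, it follows that $\kappa^2/\mu\to1$ as $\mu\to\infty$.

**Lemma 1.** *Fix $v\in\mathbb R^d$, where $d\ge2$. Let $B$ be a $d\times d$ standard Gaussian matrix, and put $z=B^{-1}v$ and $\lambda=B^{-T}e_1$. Let $\mathbf G\sim\mathcal N(0,I_d)$, and put $\nu=\mathbf G-v$ and $\mu=v^T\nu$. If $\mu>0$, draw $\kappa$ from $\psi_\mu$ and set*
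$$
T=\frac{\mu}{\sqrt{\mu^2+\kappa^2\|\nu\|^2}} .
$$
*Otherwise set $T=0$. Then, for every $\sigma\in\{\pm1\}^d$ and every Borel set $S\subset(0,\infty)$,*
$$
\mathbb P\big(\operatorname{sign}\lambda=\sigma,\ z_1\in S,\ \|z\|\le1\big)
=\mathbb P\big(\operatorname{sign}\nu=\sigma,\ T\in S\big). \tag{16}
$$

*Proof.* Write $B=[\,\eta\ \ C\,]$, where $\eta$ is the first column, and write $z=(t,z')$. Let $\omega$ be the unit normal to the range of $C$, oriented so that $\zeta=\omega^T\eta>0$. Then $\omega$ is uniform on the sphere, and $\zeta$ is half-normal and independent of $\omega$. With $\beta=\omega^Tv$,
$$
\lambda=\omega/\zeta,\qquad t=\beta/\zeta,\qquad Cz'=p:=v-t\eta .
$$
Given $(\omega,\zeta)$, the vector $p$ is Gaussian in $\omega^\perp$, with mean $v-\beta\omega$ and covariance $t^2I$.

We next use a standard Wishart computation [15]. In the polar decomposition $C=QW^{1/2}$, the matrix $W=C^TC$ is independent of $(Q,\eta)$, and its law is invariant under orthogonal conjugation. The pair $(Q,\eta)$ determines $\omega$, $\zeta$ and $p$. Given this pair, $\|z'\|^2=p^TQW^{-1}Q^Tp$ is therefore distributed as $\|p\|^2(W^{-1})_{11}$.

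Now $1/(W^{-1})_{11}$ is the squared distance from one column of $C$ to the span of the other $d-2$. So it is a $\chi^2_2$ variable, whose tail is $e^{-x/2}$. For $0<t<1$, a Gaussian integral in dimension $d-1$ then gives
$$
\mathbb P\big(\|z\|\le1\mid\omega,\zeta\big)
=\mathbb E\Big[e^{-\|p\|^2/(2(1-t^2))}\,\Big|\,\omega,\zeta\Big]
=(1-t^2)^{(d-1)/2}\,e^{-(\|v\|^2-\beta^2)/2}.
$$

Integrate over $\zeta>\beta>0$ and substitute $\zeta^2=\beta^2+\kappa^2$. Then $1-t^2=\kappa^2/\zeta^2$ and $d\zeta=(\kappa/\zeta)\,d\kappa$. The left side of (16) becomes
$$
\mathbb E\bigg[\sqrt{\frac2\pi}\int_0^\infty
\mathbf 1_S\Big(\frac{\beta}{\sqrt{\beta^2+\kappa^2}}\Big)\,
e^{-(\kappa^2+\|v\|^2)/2}\Big(1+\frac{\beta^2}{\kappa^2}\Big)^{-d/2}d\kappa\ ;\ \operatorname{sign}\omega=\sigma,\ \beta>0\bigg].
$$

The last factor in the integral equals $\mathbb E_R\,e^{-R^2\beta^2/(2\kappa^2)}$, where $R\sim\chi_d$ is independent of $\omega$. For the moment, let $\nu$ denote the standard Gaussian vector $R\omega$. Then $\mu=R\beta$, and the argument of $\mathbf 1_S$ is $T$. Using $\kappa^2+\mu^2/\kappa^2=(\kappa-\mu/\kappa)^2+2\mu$, we arrive at
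$$
\mathbb E\bigg[e^{-v^T\nu-\|v\|^2/2}\int_0^\infty\mathbf 1_S(T)\,\psi_\mu(\kappa)\,d\kappa\ ;\ \operatorname{sign}\nu=\sigma,\ \mu>0\bigg].
$$
The exponential is the density of $\mathcal N(-v,I_d)$ with respect to $\mathcal N(0,I_d)$. So this is the right side of (16). ∎

### B. Proof of Proposition 1

By (11)–(13), $V$ is smooth and positive on $(0,\infty)$ and has at most two intervals of monotonicity. Its limits at $0$ and $\infty$ differ from $1/\alpha$. Indeed, for a slice they lie in $\{0,1\}$, and for the half-lines $V$ increases strictly through $1/\alpha$. Fix an open interval $S\subset(0,\infty)$ containing $\sqrt{\alpha A(r_0)}$.

*Summing over vertices.* Choose $d$ of the constraints. For each of them choose a finite endpoint $v_i$ of $J_i$, with $\sigma_i=1$ for the upper endpoint and $\sigma_i=-1$ for the lower one. Let $B$ have the chosen $b_i^T$ as its rows, and put $z=B^{-1}v$ and $\lambda=B^{-T}e_1$.

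Suppose that $\operatorname{sign}\lambda=\sigma$ and that the other $m-d$ constraints are slack at $z$. Then every feasible $\tilde z$ satisfies
$$
\tilde z_1=\lambda^TB\tilde z\le\lambda^Tv=z_1,
$$
with equality only for $\tilde z=z$. So $z$ is the unique maximizer, and it determines the choices we made. Different choices thus give disjoint events, and
$$
\mathbb P(\tau_n\in S)\ge\binom md\sum_\sigma
\mathbb E\big[(1-V(\|z\|))^{m-d}\,;\ \operatorname{sign}\lambda=\sigma,\ z_1\in S\big].
$$

Insert the bound
$$
(1-V(\|z\|))^{m-d}\ge\int_0^\infty\mathbf 1_{\{\|z\|\le r\}}\,(m-d)(1-V(r))^{m-d-1}\,V'(r)\,dr .
$$
Since $V'$ is integrable, we may exchange the integral and the expectation. For each $r$, condition on the intervals and apply Lemma 1 to $v/r$:
$$
\mathbb P\big(\operatorname{sign}\lambda=\sigma,\ z_1\in S,\ \|z\|\le r\big)
=\mathbb P\big(\operatorname{sign}(r\mathbf G-v)=\sigma,\ rT\in S\big).
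$$

The sign condition on the right says that each $rG_i$ lies outside $J_i$ on the side $\sigma_i$. In that case $v_i$ is the point $Y_i$ of $J_i$ nearest to $rG_i$. The sum over $\sigma$ therefore equals $V(r)^dp_n(r)$, where
$$
p_n(r)=\mathbb P\big(rT\in S\ \big|\ rG_i\notin J_i\text{ for all }i\le d\big),
$$
and $T$ is formed from $\nu=\mathbf G-\mathbf Y/r$ and $\mu=\mathbf Y^T\nu/r$. We have shown that
$$
\mathbb P(\tau_n\in S)\ge\int_0^\infty p_n(r)\,f_n(V(r))\,V'(r)\,dr, \tag{17}
$$
where $f_n$ is the $\mathrm{Beta}(d+1,m-d)$ density. Its mean tends to $1/\alpha$ and its variance tends to zero.

*The law of large numbers.* Under the conditioning that defines $p_n(r)$, the pairs $(J_i,G_i)$ remain independent and identically distributed. By Chebyshev's inequality, uniformly for $r$ in compact subsets of $(0,\infty)$,
$$
\frac\mu d\to\frac{A(r)}{r^2V(r)},\qquad
\frac{\mu+\|\nu\|^2}{d}=\frac{\mathbf G^T\nu}{d}\to\frac{\mathbb E[G(G-Y/r)]}{V(r)}=1 .
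$$
The last equality is integration by parts, since $G-Y/r$ is a Lipschitz function of $G$ with derivative $\mathbf 1_{\{rG\notin J\}}$.

Near $r_0$ we have $A>0$. Hence $\mu\to\infty$ and $\kappa^2/\mu\to1$, so that
$$
(rT)^2=\frac{r^2\mu}{\mu+(\kappa^2/\mu)\|\nu\|^2}\to\frac{A(r)}{V(r)} .
$$
At $r_0$ this limit is $\alpha A(r_0)$. Thus $p_n\to1$ uniformly on a small neighborhood of $r_0$, which we choose so that $V'>0$ on it. Near the other root, if there is one, we have $A<0$. There $T=0$ with probability tending to one, so $p_n\to0$ uniformly.

Outside these neighborhoods, $V$ stays away from $1/\alpha$. Now use $V$ as the variable of integration on each monotone piece of (17). The neighborhood of $r_0$ contributes $1-o(1)$, and the rest contributes $o(1)$. Hence $\mathbb P(\tau_n\in S)\to1$. ∎

### C. Proof of Proposition 2

Almost surely, at most $n$ constraints are tight at any point $x\ne\pm\xi$. To see this, fix $n+1$ equations $a_i^T(x-\sigma_i\xi)=0$ with $\sigma_i=\pm1$. The first $n$ determine $x$, and the last then has probability zero unless $x=\pm\xi$. On $\mathcal E$, at least $m-n$ constraints are therefore slack.

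If a convex program has a unique solution, deleting slack constraints leaves that solution unchanged. Let $x'$ be the solution without the first $j$ constraints. It is independent of them, so given $x'$ they are all slack at $x'$ with probability $(1-V(x'))^j$. By exchangeability,
$$
\begin{aligned}
\frac{\binom{m-n}{j}}{\binom mj}\,\mathbb E\big[(1-V(x))^{-j};\,\mathcal E\big]
&\le\mathbb E\big[(1-V(x))^{-j};\ \mathcal E,\ 1,\dots,j\text{ slack at }x\big]\\
&\le\mathbb E\big[(1-V(x'))^{-j};\ x'\text{ exists},\ 1,\dots,j\text{ slack at }x'\big]\le1 .
\end{aligned}
$$
This proves the first part of (10). The second part follows from Markov's inequality, letting first $n\to\infty$ and then $j\to\infty$.

Finally, add a fresh constraint to (2). If it is slack at $\hat x$, it is slack at the new solution. The new solution is a vertex, so at least $n$ of its $m+1$ constraints are tight. Exchangeability gives $\mathbb EV(\hat x)\ge n/(m+1)$. If $\mathbb P(\hat x=\pm\xi)\to0$, then (10) also gives $V(\hat x)\le1/\alpha+o_{\mathbb P}(1)$. Since $V$ is bounded, these two bounds force $V(\hat x)\to1/\alpha$. ∎

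### D. The Second Root

This step is needed only when $\vartheta^*>1$, which requires $\alpha<2$. For $1<\vartheta\le\vartheta^*$, the equation $V=1/\alpha$ has two roots in the slice at $\vartheta$. By (13), the smaller root $r_-(\vartheta)$ is continuous in $\vartheta$, and $V$ decreases strictly on $(0,r_-(\vartheta)]$. At $\vartheta^*$ the larger root is $r^*$, because $V'(r^*)>0$.

Fix $\vartheta\in(1,\vartheta^*)$. The feasible set is convex and contains $0$. So, with probability tending to one, $z=(\vartheta/\hat\vartheta)\hat z$ lies in the slice at $\vartheta$. Let $z^\circ$ be the point of least norm in that slice. By (10), $\|z^\circ\|\ge r_-(\vartheta)-o_{\mathbb P}(1)$. The direction of $z^\circ$ is uniform and its norm is at most $\hat r$, so $z^\circ_1\to0$. The projection inequality and (15) now give
$$
\hat r^2\ge\|z\|^2\ge\|z^\circ\|^2+\|z-z^\circ\|^2
\ge r_-(\vartheta)^2+(\vartheta/\vartheta^*)^2D_1(w^*)-o_{\mathbb P}(1).
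$$
Taking $\vartheta$ close to $\vartheta^*$ shows that $\hat r$ stays away from $r_-(\vartheta^*)$. ∎
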